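# Chunk or Repeat? Sharp Dimension-Free Rates for Acting Open-Loop in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that controls a continuous-time system but decides only every $h$ time units must act open-loop in between. It can *repeat* one action, or it can execute a *chunk*, an action sequence fixed at the decision time. For controlled diffusions with Lipschitz data, the best published bound on the value lost by either method is of order $h^{1/4}$, with a constant that depends on the dimension. We determine the optimal orders among bounds that are uniform in the dimension, for noise of bounded scale. Chunking loses $\Theta(h^{1/2})$ in the worst case, and repetition loses $\Theta(h^{1/3})$. Both upper bounds come from replaying a simulated closed-loop rollout open-loop. The simulation borrows its noise from a Gaussian reservoir, and the real system repays it. The lower bound for repetition holds even against chunking at the same decision rate. Thus accuracy $\epsilon$ takes order $\epsilon^{-2}$ decisions with chunks and order $\epsilon^{-3}$ with repeats.

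## 1 Introduction

Reinforcement learning (RL) is usually applied to a physical system by choosing a decision interval $h$ and treating the sampled system as a Markov decision process. This restricts the policy class, and no amount of data removes the resulting loss. Krylov (1999) proved that holding each action for time $h$ loses $O(h^{1/6})$ in a possibly degenerate controlled diffusion. Jakobsen, Picarelli and Reisinger (2019) improved this to $O(h^{1/4})$ and explained why their method goes no further. Their bound enters guarantees for Q-learning (Bayraktar and Kara, 2023) and neural feedback control (Bokanowski et al., 2026). It comes with no matching lower bound, and its constant depends on the dimension. For learning in large systems, one wants the best order that holds *uniformly in the dimension*. One also wants to know whether action chunks improve on repetition at all.

Our starting point is an idea of Li, Park and Levine (2025). They compare a closed-loop policy with the open-loop replay of its own actions. The two behave differently because the later actions of a closed-loop rollout carry information about its earlier transitions. If the trajectory laws are close in total variation, a condition they call *open-loop consistency*, then chunking loses little. In a diffusion this condition can fail completely for every $h>0$.

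We show that a different form of consistency can be *enforced* for every policy. We keep a small Gaussian offset between the real state and a simulated state. The simulator draws its noise out of this offset while it generates the next chunk. Executing the chunk then puts back fresh noise with exactly the same covariance. The offset is again independent of everything simulated, so the errors of successive chunks do not add up.

We make two contributions. First, this construction shows that chunking loses order $h^{1/2}$, which is optimal (Theorems 1 and 2). Second, a repeated action repays the borrowed covariance only on average, and we show that the resulting loss is exactly of order $h^{1/3}$ (Theorems 3 and 4). The second result settles the dimension-uniform form of Krylov's approximation problem and separates chunking from repetition.

## 2 Related Work

**Piecewise constant policies.** Krylov (1999) and Jakobsen et al. (2019) perturb the coefficients, mollify the value function and expand it with Itô's formula. We couple trajectories instead, and use their theorem only for the qualitative fact that the loss vanishes as $h\to0$. Jia, Ouyang and Zhang (2025) study the error of sampling a given stochastic policy on a time grid. Our bounds concern optimal values and need no regularity of the policy.

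**Repetition and chunking in learning.** Tallec et al. (2019) and Metelli et al. (2020) study the choice of control frequency in RL. Zhang et al. (2025) and Lazzati et al. (2026) analyze how chunking affects compounding error in imitation learning. Li et al. (2025) give exact worst-case gaps for chunking in discrete time under open-loop consistency. They do not treat diffusions or compare chunks with repeats.

**Origins of the techniques.** Keeping one process at a fixed conditional law given the history of another is Markov intertwining (Rogers and Pitman, 1981). Our reservoir is a Gaussian analogue of the sample queues used for delayed bandits (Joulani et al., 2013). Posterior sampling under Gaussian smoothing appears in the imitation analysis of Block et al. (2023). Confining a spectrum between two barriers follows Batson, Spielman and Srivastava (2012), although our potential and update differ from theirs.

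## 3 Preliminaries

**Controlled diffusions.** Let $W$ be a $p$-dimensional Brownian motion. Let $\mathcal F_t$ be generated by $W$ up to time $t$ and an independent random seed. A *policy* $\alpha$ is a progressively measurable process with values in a compact subset $\mathcal A$ of a Euclidean space. The state $X_t\in\mathbb R^d$ starts at $x_0$ and satisfies
$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t .$$
The return and the optimal value are
$$J(\alpha)=\mathbb E\Big[\int_0^T f(t,X_t,\alpha_t)\,dt+g(X_T)\Big],\qquad V^\star=\sup_\alpha J(\alpha).$$

**Chunking and repetition.** Let $h=T/N\le1$ for an integer $N$. A policy is *chunking* if its whole restriction to $[kh,(k+1)h)$ is $\mathcal F_{kh}$-measurable for each $k$. It is *repeating* if it is also constant on each such interval. The optimal values over these classes satisfy $V_{\rm rep}\le V_{\rm ac}\le V^\star$.

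## 4 How much value is lost between decisions?

We state the assumptions in Section 4.1, then treat chunking in Section 4.2 and repetition in Section 4.3. Table 1 summarizes the results, and Appendix A contains the proofs.

| Policy class | Earlier bound (dimension-dependent) | Upper bound (dimension-free) | Lower bound ($r\le 2$) |
|---|---|---|---|
| Chunking | $O(h^{1/4})$ | $O((rh)^{1/2})$, Theorem 1 | $\Omega(h^{1/2})$, Theorem 2 |
| Repetition | $O(h^{1/4})$ | $O((rh)^{1/3})$, Theorem 3 | $\Omega(h^{1/3})$, Theorem 4 |

**Table 1: Worst-case loss relative to $V^\star$.** The noise scale $r$ is defined in Assumption 2.

### 4.1 Assumptions and notation

We write $|\cdot|$ for Euclidean and Frobenius norms and $\preceq$ for the positive semidefinite order. The first assumption is that of Jakobsen et al. (2019).

**Assumption 1 (Lipschitz Data).** The function $g$ is $K$-Lipschitz. Each $\varphi\in\{b,\sigma,f\}$ is continuous, satisfies $|\varphi|\le K$, and obeys
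$$|\varphi(t,x,a)-\varphi(s,y,a)|\le K\big(|x-y|+|t-s|^{1/2}\big).$$

**Assumption 2 (Noise Scale).** Noise enters only the first $q\le d$ coordinates, so we regard $\sigma$ as a $q\times p$ matrix. For some $r\ge1$, we have $\sigma\sigma^\top\preceq vI_q$ everywhere, where $v=r/q$.

Assumption 1 implies Assumption 2 with $q=d$ and $r=\max(1,K^2d)$, so no problem is excluded. The scale $r$ stays bounded, for example, for $q$ components with bounded, independently driven noise when distance is measured in root mean square. Throughout, $C$ denotes a constant depending **only on $K$ and $T$**.

**Remark 1 (A noise scale is necessary).** Let $T=1$, $h=4/d$, $x_0=0$ and $b=f=0$. Let action $a\in\{1,\dots,d\}$ have $\sigma(a)=e_a$, and let $g(x)=\|x\|_1/\sqrt d$. Here $K=1$ and $r=d$. Spending time $1/d$ on each action earns $\sqrt{2/\pi}$. A repeating policy moves at most $d/4$ coordinates, so it earns at most $\mathbb E|X_1|/2\le1/2$. Assumption 1 alone therefore gives no dimension-free rate for repetition.

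### 4.2 The loss of action chunking

**Theorem 1 (Chunking Gap).** *Under Assumptions 1 and 2,*
$$V^\star-V_{\rm ac}\le C\,(rh)^{1/2}.$$

A simple tracking problem shows that the order in $h$ is optimal.

**Theorem 2 (Worst-case Chunking Gap).** *There is a problem with $d=K=T=r=1$ such that $V^\star-V_{\rm ac}\ge h^{1/2}/12$ for every $h=1/N$.*

In this example, the optimal action equals the state modulo one. Under open-loop replay, that event has probability zero at every time strictly inside a chunk. The two state-action laws are therefore at total variation distance one, however small $h$ is.

### 4.3 The loss of action repetition

**Theorem 3 (Repetition Gap).** *Under Assumptions 1 and 2,*
$$V^\star-V_{\rm rep}\le C\,(rh)^{1/3}.$$

The exponent has a heuristic explanation. Suppose we repeat one randomly selected action from each chunk. The variance injected in a given direction then deviates from its target like a random walk, by about $\sqrt{h\tau}$ over time $\tau$. Storing this deviation costs squared error $\sqrt{h\tau}$. Correcting it on the time scale $\tau$ means rescaling the noise by a relative amount $\sqrt{h/\tau}$, which costs squared error $h/\tau$. Both costs equal $h^{2/3}$ at $\tau=h^{1/3}$.

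No repeating policy can avoid this trade-off.

**Theorem 4 (Worst-case Repetition Gap).** *For every $h=1/N\le10^{-12}$, there is a problem with $K=T=1$ and $r=2$ such that*
$$V_{\rm ac}-V_{\rm rep}\ge h^{1/3}/125 .$$
*Its action set is finite, its data do not depend on time, and $b$ and $\sigma$ depend only on the action.*

We have not optimized the constants. Since $V^\star\ge V_{\rm ac}$, the four theorems give the following.

**Corollary 1 (Sharp Dimension-Free Orders).** *Over all problems of all dimensions with $K=T=1$ and $r=2$, as $h\to0$,*
$$\sup\,(V^\star-V_{\rm ac})=\Theta(h^{1/2}),\qquad \sup\,(V^\star-V_{\rm rep})=\Theta(h^{1/3}).$$

## 5 Reservoir replay

Both upper bounds use one algorithm. All returns lie within $C$ of $g(x_0)$, so the bounds are trivial if $rh>1$. From now on we assume $rh\le1$.

**The reference policy.** Split each chunk into $m$ steps of length $\delta=h/m$, and write $\mathcal I_k=\{km,\dots,km+m-1\}$. A *reference policy* $\pi$ is a sequence of Borel maps $a_n=\pi_n(\xi_0,\dots,\xi_{n-1})$. It controls the Euler chain
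$$Y_0=x_0,\qquad Y_{n+1}=Y_n+\delta b_n+\sigma_n\xi_n ,\tag{1}$$
where $b_n,\sigma_n,f_n$ denote the coefficients at $(n\delta,Y_n,a_n)$. For independent $\xi_n\sim\mathcal N(0,\delta I_p)$, its return is
$$\hat J(\pi)=\mathbb E\Big[\sum_{n<Nm}\delta f_n+g(Y_{Nm})\Big].$$

The algorithm converts $\pi$ into a policy that plays $a_{n(s)}$ at time $s$. It maintains a reservoir $\Xi\in\mathbb R^q$ and a matrix $R$, whose values at the start of chunk $k$ are $\Xi_k$ and $R_k$.

**Chunk mode.** Set $R_0=2hvI$, $P_k=Q_k=0$ and $n(s)=\lfloor s/\delta\rfloor$.

**Repeat mode.** Throughout chunk $k$, set $n(s)=n_k$, a fresh uniform element of $\mathcal I_k$. Define
$$\varrho=\frac{(rh)^{1/3}}4,\qquad U_k=\frac{\varrho R_k}{12hv},\qquad P_k=\varrho U_k^{-1},\qquad Q_k=\varrho(I-U_k)^{-1},$$
and choose $R_0$ so that $U_0=I/2$. The matrix $P_k$ slows withdrawals in directions where the reservoir is nearly empty. The matrix $Q_k$ slows deposits where it is nearly full.

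> **Algorithm 1: Reservoir replay.**
>
> Set $R=R_0$ and draw $\Xi\sim\mathcal N(0,R_0)$. For $k=0,\dots,N-1$:
>
> **1. Simulate.** For each $n\in\mathcal I_k$ in order, compute $a_n$ and set $G=(I-P_k)\sigma_n$. With a fresh $\zeta_n\sim\mathcal N(0,I_p)$, put
> $$\xi_n=\delta G^\top R^{-1}\Xi+(\delta I-\delta^2G^\top R^{-1}G)^{1/2}\zeta_n.\tag{2}$$
> Advance (1), then update $\Xi\leftarrow\Xi-G\xi_n$ and $R\leftarrow R-\delta GG^\top$.
>
> **2. Execute.** Play $\alpha_s=a_{n(s)}$ on $[kh,(k+1)h)$.
>
> **3. Repay.** With $H_s=(I-Q_k)\sigma_{n(s)}$, update
> $$\Xi\leftarrow\Xi+\int_{kh}^{(k+1)h}H_s\,dW_s,\qquad R\leftarrow R+\int_{kh}^{(k+1)h}H_sH_s^\top ds .$$

All auxiliary draws come from the seed. Step 1 uses $W$ only up to time $kh$, so $\alpha$ is chunking in the first mode and repeating in the second.

Let $\mathcal H_n$ be the *simulated history*. It is generated by $\xi_0,\dots,\xi_{n-1}$ and, in repeat mode, the indices $n_k$ with $(k+1)m\le n$.

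**Proposition 1 (Consistency up to a Gaussian Offset).** *Algorithm 1 is well defined in both modes. Each $\xi_n$ has law $\mathcal N(0,\delta I)$ and is independent of $\mathcal H_n$. Given $\mathcal H_{km}$, the reservoir $\Xi_k$ has law $\mathcal N(0,R_k)$. In chunk mode $R_k=2hvI$, and in repeat mode $\varrho I\preceq U_k\preceq(1-\varrho)I$.*

Thus the simulated trajectory has exactly the closed-loop law of $\pi$, even if $\pi$ is discontinuous.

## 6 Discussion

We have determined the dimension-uniform cost of two standard ways of acting between decisions. A chunk can mix actions so as to reproduce a target noise covariance exactly. A repeated action cannot, and this changes the exponent from $1/2$ to $1/3$.

The results have limits. The dimension in Theorem 4 grows rapidly as $h\to0$, so that theorem does not exclude faster rates with dimension-dependent constants. We claim sharpness in $h$, not in $r$. Finally, Algorithm 1 uses the model and the past driving noise. It establishes what the policy classes can achieve, and does not address the sample cost of learning in them.

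## A Proofs of main results

### A.1 Utility lemmata

**Lemma 1 (Reference policies suffice).** *For every $\iota>0$, there are $m$ and $\pi$ with $\hat J(\pi)\ge V^\star-\iota$.*

*Proof.* Theorem 2.1 of Jakobsen et al. (2019) states that, under Assumption 1, the optimal value over policies repeating on a grid of mesh $\delta$ is at least $V^\star-C'\delta^{1/4}$. Here $C'$ depends on the problem but not on $\delta$. By the standard strong error bound for the Euler scheme, replacing the diffusion by (1), with $\xi_n=W_{(n+1)\delta}-W_{n\delta}$, changes the return of any such policy by at most $C\sqrt\delta$.

The seed and the Brownian bridges between grid points are independent of $(\xi_n)$. By Fubini's theorem, we can fix them without lowering the Euler return, which gives a reference policy. Now take $m$ large. ∎

**Lemma 2 (Gaussian withdrawal).** *Let $R\succ0$ and $G$ be $\mathcal H$-measurable with $\delta GG^\top\preceq R$. Suppose $\Xi\sim\mathcal N(0,R)$ given $\mathcal H$. Define $\xi$ by (2), with $\zeta$ independent of $(\mathcal H,\Xi)$. Then $\xi\sim\mathcal N(0,\delta I)$ is independent of $\mathcal H$. Given $(\mathcal H,\xi)$, the vector $\Xi-G\xi$ has law $\mathcal N(0,R-\delta GG^\top)$.*

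*Proof.* The hypothesis gives $\delta G^\top R^{-1}G\preceq I$, so the square root exists. Given $\mathcal H$, the pair $(\Xi,\xi)$ is centered Gaussian with $\operatorname{Cov}(\xi)=\delta I$ and $\operatorname{Cov}(\Xi,\xi)=\delta G$. Hence $\Xi-G\xi$ is uncorrelated with $\xi$ and has the stated covariance. ∎

**Lemma 3 (One barrier step).** *Let $0<\varrho\le1/4$, $\lambda=\varrho/12$ and $\varrho I\preceq U\preceq(1-\varrho)I$. Put*
$$P=\varrho U^{-1},\quad Q=\varrho(I-U)^{-1},\quad A=I-P,\quad B=I-Q.$$
*Let $\Gamma$ be a random matrix with $0\preceq\Gamma\preceq I$ and mean $\bar\Gamma$, and set $U'=U-\lambda A\bar\Gamma A+\lambda B\Gamma B$.*

*(a) We have $U-\lambda A^2\succeq\varrho I$ and $\varrho I\preceq U'\preceq(1-\varrho)I$.*

*(b) For $\Phi(U)=-\log\det U-\log\det(I-U)$,*
$$\mathbb E\Phi(U')-\Phi(U)\le\frac1{72}\Big(16\varrho^2\operatorname{tr}\bar\Gamma-\operatorname{tr}\big((P^2+Q^2)\bar\Gamma\big)\Big).$$

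*Proof.* The matrices $P,Q,A,B$ are functions of $U$, so they commute. Each lies between $0$ and $I$.

(a) For $u\ge\varrho$, we have $\lambda(1-\varrho/u)^2\le\lambda(u-\varrho)/u\le u-\varrho$. Thus $U'\succeq U-\lambda A^2\succeq\varrho I$. The same inequality applied to $I-U$ gives $U'\preceq U+\lambda B^2\preceq(1-\varrho)I$.

(b) Let $\Delta=U'-U$, so that $-\lambda I\preceq\Delta\preceq\lambda I$. For $F\in\{U,I-U\}$, the eigenvalues of $F^{-1/2}\Delta F^{-1/2}$ lie in $[-1/12,1/12]$. On this interval $-\log(1+z)\le-z+z^2$, so
$$\Phi(U')-\Phi(U)\le-\frac1\varrho\operatorname{tr}\big((P-Q)\Delta\big)+\sum_{F\in\{U,I-U\}}|F^{-1/2}\Delta F^{-1/2}|^2 .\tag{3}$$

*The linear term.* Since $B^2-A^2=(P-Q)(2I-P-Q)$, its expectation is
$$-\tfrac1{12}\operatorname{tr}\big((P-Q)^2(2I-P-Q)\bar\Gamma\big).$$
We have $P+Q=\varrho\,(U(I-U))^{-1}\preceq\frac43I$. Also,
$$2PQ=2\varrho(P+Q)\preceq\tfrac12(P^2+Q^2)+4\varrho^2I,$$
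so $(P-Q)^2\succeq\frac12(P^2+Q^2)-4\varrho^2I$. The expected linear term is therefore at most
$$-\tfrac1{36}\operatorname{tr}\big((P^2+Q^2)\bar\Gamma\big)+\tfrac29\varrho^2\operatorname{tr}\bar\Gamma.\tag{4}$$

*The quadratic terms.* With $E=F^{-1}B^2$, Cauchy–Schwarz and $\Gamma^2\preceq\Gamma$ give
$$|F^{-1/2}B\Gamma BF^{-1/2}|^2=\operatorname{tr}(E\Gamma E\Gamma)\le\operatorname{tr}(E^2\Gamma^2)\le\operatorname{tr}(F^{-2}\Gamma).$$
The same bound holds with $(A,\bar\Gamma)$ in place of $(B,\Gamma)$. Positive semidefinite matrices satisfy $|M_1-M_2|^2\le|M_1|^2+|M_2|^2$. The quadratic terms in (3) thus have total expectation at most
$$2\lambda^2\sum_F\operatorname{tr}(F^{-2}\bar\Gamma)=\tfrac1{72}\operatorname{tr}\big((P^2+Q^2)\bar\Gamma\big).$$
Adding (4) proves (b). ∎

### A.2 Proof of Proposition 1

Write $\Gamma_n=\sigma_n\sigma_n^\top/v\preceq I$ and $\bar\Gamma_k=\frac1m\sum_{n\in\mathcal I_k}\Gamma_n$.

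**The matrices.** In chunk mode, Step 1 subtracts $hv\bar\Gamma_k$ from $R$ and Step 3 adds it back. Hence $R_k=2hvI$, and $R\succeq hvI$ throughout.

In repeat mode, $U_{k+1}$ arises from $U_k$ as in Lemma 3, with $\Gamma=\Gamma_{n_k}$ and $\bar\Gamma=\bar\Gamma_k$. Part (a) gives the bounds on $U_k$ by induction. It also shows that $R$ remains positive definite after every withdrawal. In both modes, the matrix hypotheses of Lemma 2 therefore hold at every step.

**The conditional laws.** Suppose $\Xi_k\sim\mathcal N(0,R_k)$ given $\mathcal H_{km}$, as is true for $k=0$. At step $n\in\mathcal I_k$, both $G$ and $R$ are $\mathcal H_n$-measurable. Applying Lemma 2 at each of these $m$ steps proves the claim about $\xi_n$. It also shows that the remaining reservoir $\Xi'$ is conditionally centered Gaussian, with covariance the current $R$. Conditioning further on the independent index $n_k$ does not change this law.

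Both $\Xi'$ and $\mathcal H_{(k+1)m}$ are determined by $\mathcal F_{kh}$. Given $\mathcal F_{kh}$, the deposit is centered Gaussian with covariance $\int H_sH_s^\top ds$, and this covariance is $\mathcal H_{(k+1)m}$-measurable. The deposit and $\Xi'$ are therefore independent given $\mathcal H_{(k+1)m}$. Their covariances add to $R_{k+1}$, which completes the induction. ∎

### A.3 Proofs of Theorems 1 and 3

Define the process driven by the real noise and the simulated coefficients:
$$\tilde X_t=x_0+\int_0^tb_{n(s)}\,ds+\int_0^t\sigma_{n(s)}\,dW_s .$$

**Lemma 4 (From tracking to value).** *In either mode, suppose $\mathbb E|\tilde X_{kh}-Y_{km}|^2\le\eta^2$ for all $k\le N$. Then $|J(\alpha)-\hat J(\pi)|\le C(\eta+\sqrt h)$.*

*Proof.* Let $s$ lie in chunk $k$. Boundedness of the coefficients gives $\mathbb E|\tilde X_s-\tilde X_{kh}|^2\le Ch$. Doob's inequality in the filtration $(\mathcal H_n)$ gives $\mathbb E\max_{n\in\mathcal I_k}|Y_n-Y_{km}|^2\le Ch$. Hence $\mathbb E|\tilde X_s-Y_{n(s)}|^2\le C(\eta^2+h)$.

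Since $\alpha_s=a_{n(s)}$ and $|s-n(s)\delta|\le h$, each $\varphi\in\{b,\sigma,f\}$ satisfies
$$\mathbb E|\varphi(s,X_s,\alpha_s)-\varphi_{n(s)}|^2\le C\big(\mathbb E|X_s-\tilde X_s|^2+\eta^2+h\big).\tag{5}$$
Itô's isometry and Gronwall's inequality now give $\sup_t\mathbb E|X_t-\tilde X_t|^2\le C(\eta^2+h)$.

By (5) for $f$ and the Lipschitz property of $g$, the return $J(\alpha)$ is within $C(\eta+\sqrt h)$ of
$$\mathbb E\Big[\int_0^Tf_{n(s)}\,ds+g(Y_{Nm})\Big].$$
In chunk mode the integral equals $\sum_n\delta f_n$. In repeat mode it has the same expectation, because each $n_k$ is uniform. By Proposition 1, the displayed quantity is $\hat J(\pi)$. ∎

**Proof of Theorem 1.** In chunk mode the drifts of $\tilde X$ and $Y$ agree, so
$$\tilde X_{kh}-Y_{km}=\Xi_k-\Xi_0 .$$
Proposition 1 gives $\mathbb E|\Xi_k|^2=2hvq=2rh$. Lemma 4 applies with $\eta^2=8rh$ and yields $V_{\rm ac}\ge\hat J(\pi)-C\sqrt{rh}$. The constant does not depend on $m$ or $\pi$, so Lemma 1 finishes the proof. ∎

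**Proof of Theorem 3.** Apply Lemma 3(b) conditionally on the simulated history just before $n_k$ is drawn, and sum over $k$. The potential $\Phi$ is minimized at $U_0=I/2$, so $\mathbb E\Phi(U_N)-\Phi(U_0)\ge0$. Since $v\operatorname{tr}\bar\Gamma_k\le K^2$, we obtain
$$hv\sum_{k<N}\mathbb E\operatorname{tr}\big((P_k^2+Q_k^2)\bar\Gamma_k\big)\le16\varrho^2K^2T.\tag{6}$$

The updates in Algorithm 1 give
$$\tilde X_{kh}-Y_{km}=(\Xi_k-\Xi_0)+S_1-S_2+S_3,$$
where
$$S_1=\sum_{l<k}Q_l\sigma_{n_l}(W_{(l+1)h}-W_{lh}),\qquad S_2=\sum_{l<k}\sum_{n\in\mathcal I_l}P_l\sigma_n\xi_n,$$
$$S_3=\sum_{l<k}\Big(hb_{n_l}-\delta\sum_{n\in\mathcal I_l}b_n\Big).$$

These are sums of martingale differences in the filtrations $(\mathcal F_{lh})$, $(\mathcal H_n)$ and $(\mathcal H_{lm})$, respectively. Because each $n_l$ is uniform,
$$\mathbb E|S_1|^2=hv\sum_{l<k}\mathbb E\operatorname{tr}(Q_l^2\bar\Gamma_l),\qquad \mathbb E|S_2|^2=hv\sum_{l<k}\mathbb E\operatorname{tr}(P_l^2\bar\Gamma_l),$$
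and $\mathbb E|S_3|^2\le K^2Th$. Inequality (6) bounds the first two quantities. Finally, $U_k\preceq I$ gives $\mathbb E|\Xi_k|^2\le12rh/\varrho$. Altogether,
$$\mathbb E|\tilde X_{kh}-Y_{km}|^2\le C\Big(\frac{rh}\varrho+\varrho^2+h\Big)\le C(rh)^{2/3}.$$
Lemmas 4 and 1 finish the proof. ∎

### A.4 Proof of Theorem 2

Take $\mathcal A=[0,1]$, $b=g=0$, $\sigma=1$ and $f(x,a)=-\operatorname{dist}(x-a,\mathbb Z)$. Playing the fractional part of $X_t$ gives $V^\star=0$.

Consider a chunking policy and let $0<s<h$. Given $\mathcal F_{kh}$, the variable $X_{kh+s}-\alpha_{kh+s}$ is Gaussian with variance $s$. Its fractional part has density at most $1+(2\pi s)^{-1/2}\le2/\sqrt s$. It is therefore within $u$ of $\mathbb Z$ with probability at most $4u/\sqrt s$, so its expected distance from $\mathbb Z$ is at least $\sqrt s/8$. Integrating over $s$ and summing over the $1/h$ chunks gives $V_{\rm ac}\le-\sqrt h/12$. ∎

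### A.5 Proof of Theorem 4

The notation in this subsection is independent of Section 5.

**Proof outline.** The state has many blocks, and each action turns the noise on in half of them. Call the accumulated variance of a block its *clock*. A chunk can cycle through all actions and keep every clock running evenly, whereas repetition makes typical clocks rough. The agent must also announce, irrevocably, a path that stays near the state and has the inner products of an evenly running Brownian motion. We show that rough clocks make this impossible.

**Step 1. The problem.** Set
$$L=\lceil900h^{-2/3}\rceil,\qquad \varepsilon=L^{-1/2},\qquad M=\lceil16/(h\varepsilon)\rceil .$$
Since $h\le10^{-12}$,
$$h^{1/3}/31\le\varepsilon\le h^{1/3}/30\le10^{-5},\qquad h\le\varepsilon^2/4.\tag{7}$$

Let $D$ be a large integer, chosen below, and put $q=2^MD$. Split $x\in\mathbb R^q$ into blocks of size $D$ indexed by $\omega\in\{-1,1\}^M$. Let $x_\omega$ be block $\omega$ multiplied by $2^{M/2}$. Then $|x|^2=\mathbb E_\omega|x_\omega|^2$, where $\mathbb E_\omega$ is the uniform average over $\omega$. Put $\mu_\omega=1+\frac1M\sum_i\omega_i$, so that $\mu_\omega\in[0,2]$ and $\mathbb E_\omega\mu_\omega=1$.

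Choose a finite set $\mathcal G\subset\mathbb R^q$ containing $0$ with the following property. Whenever $\max_\omega|x_\omega|\le2$, some $y\in\mathcal G$ satisfies $\max_\omega|x_\omega-y_\omega|\le\varepsilon^2/20$.

A *transcript* is a sequence $\mathbf y=(y_0,\dots,y_j)$ in $\mathcal G$, with $j<L$, such that
$$\big|\langle y_{j',\omega},y_{j'',\omega}\rangle-\mu_\omega\varepsilon^2\min(j',j'')\big|\le\varepsilon^2\quad\text{for all }\omega\text{ and all }j',j''\le j.\tag{8}$$
The set $\mathcal T$ of transcripts is finite, contains $(0)$, and is closed under taking nonempty prefixes.

The state is $(x,z)\in\mathbb R^q\times\mathbb R^{\mathcal T}$ and starts at zero. An action is a pair $(i,\mathbf y)\in\{1,\dots,M\}\times\mathcal T$, and we say that it *announces* $\mathbf y$. Under this action,
$$dX_{\omega,t}=\sqrt{(1+\omega_i)/D}\;dW_{\omega,t},\qquad dz_t=e_{\mathbf y}\,dt,$$
where the $W_\omega$ are independent $D$-dimensional Brownian motions. Thus $z$ records how long each transcript has been announced. Writing $y_{\rm last}$ for the last entry of $\mathbf y$, define
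$$f=-\min\big\{\varepsilon,\,(|x-y_{\rm last}|-2\varepsilon)_+\big\},\qquad g=-\varepsilon+\varepsilon\max_{\mathbf y\in\mathcal T}\sum_{\mathbf y'\text{ prefix of }\mathbf y}z_{\mathbf y'} .$$

We have $|b|=|\sigma|=1$ and $\sigma\sigma^\top\preceq(2/q)I$. The function $f$ is 1-Lipschitz and bounded by $\varepsilon$. The function $g$ is 1-Lipschitz because $\varepsilon\sqrt L=1$. So the assumptions hold with $K=1$ and $r=2$. Every realized return lies in $[-2\varepsilon,0]$.

The clock of block $\omega$ is $c_\omega(t)=\int_0^t(1+\omega_{i_s})\,ds$, where $i_s$ is the first component of the action. Note that $\mathbb E_\omega c_\omega(t)=t$.

**Step 2. A good chunking policy.** Within each chunk, use each $i$ for time $h/M$. Then $c_\omega(kh)=\mu_\omega kh$. Let $t_j=h\lceil j\varepsilon^2/h\rceil$. At time $t_j$, round $X_{t_j}$ to a point $y_j\in\mathcal G$ and announce $(y_0,\dots,y_j)$ until $t_{j+1}$. If this sequence is not a transcript, announce $(0)$ instead.

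The announcements do not affect $X$. By the law of large numbers and Doob's inequality, the following hold for all $\omega$ and $j,j'<L$ with probability tending to one as $D\to\infty$:
$$\big|\langle X_{\omega,t_j},X_{\omega,t_{j'}}\rangle-\mu_\omega\min(t_j,t_{j'})\big|\le\frac{\varepsilon^2}4,\qquad \sup_{t\in[t_j,t_{j+1}]}|X_t-X_{t_j}|^2\le2\varepsilon^2 .$$
The second statement uses $t_{j+1}-t_j\le\varepsilon^2+h\le\frac54\varepsilon^2$.

On this event, rounding changes each inner product by at most $\varepsilon^2/4$. Replacing $t_j$ by $j\varepsilon^2$ changes its target by at most $2h\le\varepsilon^2/2$. Hence (8) holds, every announcement is a prefix of the last one, and $g=0$. Also $|X_t-y_j|\le2\varepsilon$ on $[t_j,t_{j+1}]$, so $f=0$. For large $D$, therefore,
$$V_{\rm ac}\ge-\varepsilon/8.\tag{9}$$

**Step 3. Concentration for repeating policies.** Fix any repeating policy. Let $y^{(k)}$ be the last entry of the transcript announced in chunk $k$. It is $\mathcal F_{kh}$-measurable, and $|y^{(k)}_\omega|^2\le3$ by (8). The processes
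$$|X_{\omega,t}|^2-c_\omega(t)\quad(t\ge0),\qquad \langle y^{(k)}_\omega,X_{\omega,t}-X_{\omega,kh}\rangle\quad(t\ge kh)\tag{10}$$
are martingales. By Itô's isometry and $\mathbb E|X_{\omega,t}|^2\le2$, each has second moment at most $16/D$ at time one.

Let $\mathcal E$ be the event that all of them stay in $[-\varepsilon^2,\varepsilon^2]$. Doob's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le\frac{16\cdot2^M(N+1)}{D\varepsilon^4}.$$
Fix $D$ so that this is at most $1/4$ and (9) holds. The choice does not depend on the policy.

Let $\mathbf y^\star$ attain the maximum in $g$ at time one. Call $t$ *good* if the announcement at time $t$ is a prefix $(y^\star_0,\dots,y^\star_{j(t)})$ of $\mathbf y^\star$ and $|X_t-y^\star_{j(t)}|\le3\varepsilon$. By the definitions of $f$ and $g$,
$$\text{realized return}\le-\varepsilon\cdot\operatorname{Leb}\{t\in[0,1):t\text{ is not good}\}.\tag{11}$$

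We claim that on $\mathcal E$ the good times have measure less than $1/2$. Steps 4 to 6 prove this pathwise, by contradiction.

**Step 4. Selecting good times.** Suppose the good times have measure at least $1/2$. By averaging over shifts, some translate of the lattice $16\varepsilon\mathbb Z$ contains at least $1/(32\varepsilon)$ good times. List them as $s_0<\dots<s_n$. Then
$$s_l-s_{l-1}\ge16\varepsilon,\qquad \frac1{33\varepsilon}\le n\le\frac1{16\varepsilon}.$$
Put $j_l=j(s_l)$, $Y_l=y^\star_{j_l}$ and $Z_l=X_{s_l}-Y_l$, so that $|Z_l|\le3\varepsilon$.

Averaging (8) and (10) over $\omega$ shows that $|X_{s_l}|^2$ is within $\varepsilon^2$ of $s_l$, and $|Y_l|^2$ is within $\varepsilon^2$ of $j_l\varepsilon^2$. Both norms are thus at most $1.01$, and
$$|s_l-j_l\varepsilon^2|\le2.02\cdot3\varepsilon+2\varepsilon^2\le7\varepsilon .$$
Hence $j_0<\dots<j_n$. Write $u_l=(j_l-j_{l-1})\varepsilon^2$, so that $\sum_lu_l\le1$. Define the *roughness* of the clocks as
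$$\mathcal R=\mathbb E_\omega\sum_{l=1}^n\big|c_\omega(s_l)-c_\omega(s_{l-1})-\mu_\omega u_l\big| .$$

**Step 5. The announcements force small roughness.** The vector $Y_l$ is the last entry announced in the chunk containing $s_l$. So (10) and (8) give, respectively,
$$|\langle Y_{l,\omega},X_{\omega,s_n}-X_{\omega,s_l}\rangle|\le2\varepsilon^2,\qquad |\langle Y_{l,\omega},Y_{n,\omega}-Y_{l,\omega}\rangle|\le2\varepsilon^2 .$$
Therefore $|\langle Y_{l,\omega},Z_{n,\omega}-Z_{l,\omega}\rangle|\le4\varepsilon^2$. Expanding $|X_{\omega,s_l}|^2=|Y_{l,\omega}+Z_{l,\omega}|^2$ and using (8) and (10) again yields
$$\Big|c_\omega(s_l)-\mu_\omega j_l\varepsilon^2-2\langle Y_{l,\omega},Z_{n,\omega}\rangle-|Z_{l,\omega}|^2\Big|\le10\varepsilon^2.\tag{12}$$
The inner product in (12) involves the same vector $Z_{n,\omega}$ for every $l$.

By (8), every choice of signs satisfies
$$\Big|\sum_{l=1}^n\pm(Y_{l,\omega}-Y_{l-1,\omega})\Big|^2\le\mu_\omega+4n^2\varepsilon^2\le\mu_\omega+\frac1{64}.$$
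Choosing the signs separately for each $\omega$ and applying Cauchy–Schwarz gives
$$\mathbb E_\omega\sum_{l=1}^n|\langle Y_{l,\omega}-Y_{l-1,\omega},Z_{n,\omega}\rangle|\le\sqrt{65/64}\;|Z_n|\le3.03\,\varepsilon .$$
Now take consecutive differences in (12), sum over $l$ and average over $\omega$:
$$\mathcal R\le6.06\,\varepsilon+18(n+1)\varepsilon^2+20n\varepsilon^2<9\varepsilon.\tag{13}$$

**Step 6. Repetition forces large roughness.** Let $T_{l,i}$ be the time in $[s_{l-1},s_l]$ during which the first component of the action is $i$. Complete chunks cover at least $16\varepsilon-2h\ge14\varepsilon$ of this interval, and each uses a single $i$. If $i$ occupies $\nu$ complete chunks, then $T_{l,i}^2\ge\nu h^2$. Hence $\sum_iT_{l,i}^2\ge14h\varepsilon$.

With $w_i=T_{l,i}-u_l/M$, we have
$$c_\omega(s_l)-c_\omega(s_{l-1})-\mu_\omega u_l=(s_l-s_{l-1}-u_l)+\sum_i\omega_iw_i .$$
The choice of $M$ gives $|w|\ge\sqrt{14h\varepsilon}-M^{-1/2}\ge\sqrt{12h\varepsilon}$.

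The sum $S=\sum_i\omega_iw_i$ is symmetric, so adding a constant cannot decrease its mean absolute value. Since $\mathbb E_\omega S^4\le3|w|^4$, Hölder's inequality gives $\mathbb E_\omega|S|\ge|w|/\sqrt3\ge2\sqrt{h\varepsilon}$. By (7), $h\ge27000\,\varepsilon^3$, so
$$\mathcal R\ge2n\sqrt{h\varepsilon}\ge\frac2{33}\sqrt{h/\varepsilon}\ge\frac{2\sqrt{27000}}{33}\,\varepsilon>9\varepsilon .$$
This contradicts (13) and proves the claim.

**Step 7. Conclusion.** By (11), every repeating policy has realized return at most $-\varepsilon/2$ on $\mathcal E$, and at most zero otherwise. Since $\mathbb P(\mathcal E)\ge3/4$, we get $V_{\rm rep}\le-3\varepsilon/8$. Together with (9) and (7),
$$V_{\rm ac}-V_{\rm rep}\ge\frac\varepsilon4\ge\frac{h^{1/3}}{125}.\qquad\blacksquare$$
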